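# The minimal cost of institutional reward and punishment on regular imitation networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cheapest ways to establish cooperation by reward or punishment are known for well-mixed populations. On a network the institution can also choose whom to target, and its control problem has exponentially many states. We determine the value of this problem, up to absolute constants, on every connected $k$-regular network with $k\ge2$. Individuals play a public goods game in randomly formed groups and copy their neighbours by proportional imitation, without mutation. The institution observes all strategies, sets individual incentives of any size, and pays half the time integral of its squared total outlay. We prove that turning one cooperator into full cooperation costs, per unit of payoff gap, of the order of the minimum linear arrangement of the network divided by $k$. Punishment alone always comes within a factor $O(\ln k)$ of this optimum, and reward alone within $O(k\ln k)$. Both factors are sharp. Thus punishment is never more than logarithmically dearer than reward, whereas reward can be dearer by a factor of order $k$. The guarantee for punishment fails on irregular networks.

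*Keywords:* Evolution of cooperation; Institutional incentives; Stochastic optimal control; Regular networks; Graph layout

## 1. Introduction

Contributors to a public good earn less than free riders, so cooperation declines when people imitate success. Institutions counter this decline by rewarding cooperators and fining defectors. Both instruments use resources. It is therefore natural to ask how cheaply cooperation can be established, and which instrument matters more.

Sasaki et al. [1] have compared fixed rewards with fixed penalties, and Chen et al. [2] have shown the merit of using first the carrot and then the stick. Wang, Chen and Szolnoki [3] have turned the question into an optimal control problem with quadratic cost and free terminal time. For the replicator equation they found that optimal reward and optimal punishment produce the same trajectory, and that punishment is usually cheaper. Duong and Han [4] have treated finite well-mixed populations.

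For regular networks, Wang et al. [5] and Wang, Cao and Chen [6] have derived optimal protocols by pair approximation under weak selection. All individuals with the same strategy receive the same incentive there, and the network enters only through its size and degree. The use of local information is proposed as future work in [5]. Recently, Aurachman and Punzo [7] have obtained node-dependent feedback incentives on multilayer networks. To our knowledge, none of these works determines how the minimal cost of the stochastic process depends on the network, or bounds the loss from using only one instrument.

The closest mathematical precedents come from epidemic control. Drakopoulos, Ozdaglar and Tsitsiklis [8] cure nodes in a fixed order while repairing reinfections, with a budget governed by the cutwidth. They prove a converse for graphs of bounded degree and linear cutwidth [9]. Scaman, Kalogeratos and Vayatis [10] also base curing priorities on linear arrangements. In those models any node can be cured at the same price. Under imitation a defector can be converted only through cooperating neighbours, and the price depends on the neighbourhood and on the instrument. This dependence separates reward from punishment, and it becomes visible only when the degree is allowed to grow.

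In this work, we carry the problem of [3] to finite populations that imitate along an arbitrary connected regular network. We use the proportional imitation rule that underlies the replicator equation, and make no moment closure. Starting from one cooperator, we determine the minimal cost over all feedback protocols, with constants independent of both size and degree. We then find the exact orders of the worst-case losses: $\ln k$ from giving up reward, and $k\ln k$ from giving up punishment.

## 2. Model and methods

### 2.1. Public goods game with targeted incentives

There are $N$ individuals, and $S_t$ is the set of cooperators at time $t$. As in [3], groups of $n$ players are drawn at random from the whole population. Each cooperator contributes $c>0$. The contributions are multiplied by $r\in(1,n)$ and shared equally. Whatever the composition of the population, the mean payoff of a defector exceeds that of a cooperator by
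$$\kappa=c\left(1-\frac rn\,\frac{N-n}{N-1}\right)>0 .$$

The institution assigns an incentive $u_v(t)\ge0$ to each individual $v$. It is a reward if $v$ cooperates and a fine if $v$ defects. The total outlay is $U(t)=\sum_v u_v(t)$.

### 2.2. Imitation dynamics

The individuals are the vertices of a connected simple graph $G=(V,E)$, which is $k$-regular with $k\ge2$ unless stated otherwise. An individual copies a better-off neighbour at a rate equal to their payoff difference divided by its own degree. This is proportional imitation [11]. On an edge between a cooperator $i$ and a defector $j$,
$$j\text{ copies }i\text{ at rate }\frac{(u_i+u_j-\kappa)_+}{k},\qquad i\text{ copies }j\text{ at rate }\frac{(\kappa-u_i-u_j)_+}{k}. \tag{1}$$
On a large complete graph with a common reward or fine $u$, these rates give the replicator equation $\dot x=x(1-x)(u-\kappa)$.

### 2.3. Optimal control problems

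A *protocol* chooses the incentives from the observed history, possibly at random. Initially $S_0=\{o\}$ for an arbitrary vertex $o$. A protocol is *admissible* if, with probability one, it reaches $S_\tau=V$ at a finite time $\tau$ after finitely many strategy changes. Following [3,5], its cumulative cost is
$$J=\mathbb E\int_0^\tau\frac{U(t)^2}{2}\,dt .$$
Let $J^*$ be the infimum of $J$ over admissible protocols. Let $J_R^*$ and $J_P^*$ be the infima when only rewards, or only fines, are allowed.

Give every edge weight $1/k$. The *boundary* $h(X)$ of a set $X$ is the total weight of the edges leaving it. Define
$$\Lambda=\min_{v_1,\dots,v_N}\ \sum_{j=1}^{N}h(\{v_1,\dots,v_j\}), \tag{2}$$
where the minimum is over all orderings of $V$. Then $k\Lambda$ is the least total edge length when the vertices are placed at $1,\dots,N$. This is the *minimum linear arrangement* of $G$ [12].

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. These constants do not depend on $G$, $N$, $k$, $o$ or $\kappa$. Finally, $H_m=\sum_{j=1}^m1/j$.

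## 3. Results

### 3.1. Minimal cost of combined incentives

**Theorem 1.** *On every connected $k$-regular network with $k\ge2$, and for every position of the initial cooperator,*
$$J^*\asymp\kappa\Lambda .$$

The lower bound is proved in Appendix A and the upper bound in Appendices B and C.

To interpret the formula, note that a cooperating set $S$ left alone loses members at rate $\kappa h(S)$. Suppose each unit of outlay offsets one loss. A net gain of one cooperator then costs $U^2/[2(U-\kappa h)]$. This is least at $U=2\kappa h$, which is the doubling rule of [3], and its least value is $2\kappa h$. Summing along an ordering gives (2). The proof must show that temporary retreats save at most a constant factor. It must also show that this efficiency is attainable up to a constant, although converting a defector with one cooperating neighbour is $k$ times harder.

One always has $Nk/8\le\Lambda\le N^2/2$. The order of $\Lambda$ is $Nk$ for a ring with $k$ nearest neighbours, $N^{3/2}$ for the periodic square lattice, and $N^2$ for complete graphs and expanders. Networks of equal size and degree can thus differ in cost by a factor of order $N/k$. This saving requires targeting. A protocol with one common reward and one common fine at each time costs at least $2\kappa\lfloor N^2/4\rfloor$ on every regular network (Appendix D).

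### 3.2. Minimal cost of negative or positive incentives alone

**Theorem 2.** *Under the assumptions of Theorem 1,*
$$J_P^*\lesssim (\ln k)\,J^*,\qquad J_R^*\lesssim (k\ln k)\,J^* .$$
*In particular, $J_P^*\lesssim(\ln k)\,J_R^*$.*

The protocols are constructed in Appendix C. They win the network one dense block at a time. The combined protocol plants a few cooperators in a block and briefly rewards them. It then uses fines to finish the block and to defend it. This is a local form of "first carrot, then stick" [2]. Without rewards, the planted cooperators need longer to multiply, by a factor of order $\ln k$.

### 3.3. Comparison between positive and negative incentives

**Theorem 3.** *Both factors in Theorem 2 are sharp, and regularity is needed.*

*(a) On the complete graph with $k=N-1\ge2$,*
$$J_P^*=2\kappa N(N-1)(H_N-1)\asymp(\ln k)\,J^* .$$

*(b) For every $k\ge3$ there are arbitrarily large connected $k$-regular networks with $J_R^*\asymp(k\ln k)\,J^*$. On these networks $J_R^*\gtrsim kJ_P^*$.*

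*(c) On a star whose hub is the initial cooperator, $J_R^*\le2\kappa H_{N-1}$ and $J_P^*\ge2\kappa(N-1)$.*

The proof is in Appendix D. The networks in (b) consist of close-knit communities joined by a few bridges. Defection crosses a bridge at rate $\kappa/k$. A fine removes the resulting lone defector cheaply, because it makes all of that individual's cooperating neighbours attractive at once. A reward makes only one of them attractive, and so needs about $k$ times the outlay.

## 4. Discussion

We have shown that one graph parameter fixes the order of the minimal incentive cost on all regular networks, from the cycle to the complete graph. We have also found a structural reason to prefer punishment, the instrument favoured in [3]. An institution that can only fine loses at most a logarithmic factor on a regular network. An institution that can only reward may lose a factor larger than the degree. The star shows that influential hubs can reverse this preference.

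The assumptions matter. Our network governs imitation but not the formation of groups, so there is no network reciprocity. The protocols use full observation and large individual incentives, and we make no claim for saturating rules such as the Fermi rule. The constants are large and have not been optimized. The upper bounds in terms of $\Lambda$ hold from every nonempty initial set, since the protocols can ignore additional cooperators. The lower bounds concern a single initial cooperator.

Two questions remain open. We do not know whether $J_P^*\lesssim J_R^*$ holds on all regular networks without the logarithm. Nor do we have a graph parameter that gives the order of $J_R^*$ on each network.

## Appendix A: Lower bound on the cumulative cost

Rescaling time and incentives shows that all minimal costs are proportional to $\kappa$. We set $\kappa=1$ in all appendices. Note that $|h(X)-h(Y)|\le|X\triangle Y|$.

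We also use the following fact, valid in any weighted graph.

**(A1)** If $Y\subseteq Z\subseteq Y'$, the boundary of $Z$ is at most the sum of the boundaries of $Y$ and $Y'$ and the boundary of $Z\setminus Y$ in the graph induced on $Y'\setminus Y$.

Let $\Lambda(X)$ be the quantity (2) for the induced graph $G[X]$, still with edge weights $1/k$. It is nondecreasing in $X$. The next proof uses the uncrossing argument of Bienstock and Seymour [13].

**Lemma 1.** *Let $\emptyset=X_0,X_1,\dots,X_m=X$ be subsets of $X$, each with boundary at most $\lambda$ in $G[X]$. Then*
$$\Lambda(X)\le2\lambda|X|+\sum_j\Lambda(X_j\setminus X_{j-1}).$$

*Proof.* Consider sequences $\emptyset=Y_0,\dots,Y_m=X$ of subsets of $X$ with boundaries at most $\lambda$ and with $Y_j\setminus Y_{j-1}\subseteq X_j\setminus X_{j-1}$. Choose one that minimizes the sum of the boundaries and, subject to that, $\sum_j|Y_j|$.

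Suppose $Y_{j-1}\not\subseteq Y_j$. The conditions on the increments survive if we replace $Y_j$ by $Y_{j-1}\cup Y_j$, or $Y_{j-1}$ by $Y_{j-1}\cap Y_j$. By minimality, the union has boundary at least that of $Y_j$. By submodularity of cuts, the intersection then has boundary at most that of $Y_{j-1}$. It is a smaller set, which is a contradiction.

Hence the $Y_j$ increase. List their increments in turn, each in its optimal order, and apply (A1). ∎

Fix an admissible protocol with $J<\infty$ and put $\hat U=U\mathbf 1\{U>1/2\}$. For $Z\subseteq V$, let $b_Z(t)$ be the weight of the edges inside $Z$ that join a cooperator to a defector. Then
$$\text{the drift of }|S_t\cap Z|\text{ is at most }\hat U-\tfrac12b_Z . \tag{A2}$$
Indeed, each such edge contributes $(u_i+u_j-1)/k$, and any other edge contributes at most $(u_i+u_j)/k$. So the drift is at most $U-b_Z$. If $U\le1/2$, no defector converts and the drift is at most $-b_Z/2$.

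We now define nested time intervals, called *episodes*, by a stopping-time construction of Calderón–Zygmund type. Each episode $I$ has a level and a vertex set $Z_I$.

- The only episode of level $0$ is $[0,\tau)$, with $Z_I=V$.
- The children of an episode $I$ of level $d$ are the maximal subintervals $[s,t)$ of $I$ on which $b_{Z_I}>2^d$. Such a child has level $d+1$ and vertex set $Z_I\setminus S_s$.

The gain of $I=[s,t)$ is $\Gamma_I=Z_I\cap S_t$. The number of levels is bounded, because $b_Z\le N$.

At the start of $I$ we have $b_{Z_I}\le1$, and one strategy change alters $b_{Z_I}$ by at most $1$. Thus $b_{Z_I}\le2^{d+1}$ at every time of $I$ that is not interior to a child. Record the set $\Gamma_I\cap S_t$ at the two ends of $I$ and at every strategy change in $I$ that is not interior to a child. At level $0$, put $\emptyset$ first. Each increment of this sequence has at most one element or lies in the gain of the child just completed. Lemma 1 gives
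$$\Lambda(\Gamma_I)\le2^{d+2}|\Gamma_I|+\sum_{I'\text{ child of }I}\Lambda(\Gamma_{I'}). \tag{A3}$$

Let $N_d$, $B_d$, $T_d$ and $W_d$ be the expected sums, over the episodes of level $d$, of $|\Gamma_I|$, $\int_Ib_{Z_I}$, $|I|$ and $\int_I\hat U$ respectively. Episodes of the same level are disjoint, so $W_d\le W_0\le4J$.

Episodes begin and end at stopping times, and $Z_I$ is known at the beginning. It then contains no cooperator, except for $o$ at level $0$. Optional stopping in (A2) gives $N_d+B_d/2\le W_d$ for $d\ge1$, and $N-1+B_0/2\le W_0$. Hence $N_d\le2W_d$ and $B_d\le2W_d$ for all $d$.

By construction $T_{d+1}\le2^{-d}B_d$. Splitting according to whether $U\le2^{d-3}$, we obtain
$$W_{d+1}\le\tfrac14W_d+\mathbb E\int_0^\tau U\,\mathbf 1\{U>2^{d-3}\}\,dt .$$
Put $\Sigma=\sum_d2^dW_d$. Multiply by $2^{d+1}$ and sum, using $\sum_{d\ge0}2^{d+1}\mathbf 1\{2^d<8U\}\le32U$. This gives $\Sigma-W_0\le\Sigma/2+64J$, so $\Sigma\le136J$. Iterating (A3) and taking expectations, we conclude that
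$$\Lambda\le\sum_d2^{d+2}N_d\le8\Sigma\le1088\,J .$$
This is the lower bound of Theorem 1.

## Appendix B: Construction of an order of conversion

An optimal ordering in (2) need not be one that imitation can follow. We first make orderings connected. Part (a) below is an edge version of Dereniowski's theorem on connected pathwidth [14], and uses his rule of expanding the heavier side.

**Lemma 2.** *Place the nodes of a connected weighted graph on a line, and choose a root. Let $c^-(x)$ and $c^+(x)$ be the edge weights crossing the gaps just left and just right of $x$.*

*(a) There is an order, starting at the root, in which every other node has an earlier neighbour, and the initial segment ending at any node $x$ has boundary at most $c^-(x)+c^+(x)$.*

*(b) Let $\mu$ be an integer power of two, and let $p(x)\ge\max\{c^-(x),c^+(x),\mu\}$ for all $x$. There is an order, starting at the root, with the following property. Every other node $x$ has an earlier neighbour $x'$ and a power of two $\mu(x)$, with $\mu\le\mu(x)\le\min\{p(x),p(x')\}$, such that the nodes preceding $x$ have boundary at most $32\mu(x)-16\mu$.*

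*Proof.* (a) Let $Y$ be the set chosen so far and $x$ its latest node. Each edge leaving $Y$ has its outer end to the left or to the right of $x$. Take the side with the larger total weight, and add the outer end on that side which is nearest to $x$.

For a gap $\gamma$, let $B(\gamma)$ be the weight of the edges leaving $Y$ whose outer end is separated from $x$ by $\gamma$. We claim that $B(\gamma)$ is at most the weight of the edges that cross $\gamma$ and meet $Y$. This holds initially.

Suppose $y$ is added, and first consider the edges that already left $Y$. If $\gamma$ lies between $x$ and $y$, their contribution changes from the weight of the heavier side to that of the lighter side. For other gaps it is unchanged. A new leaving edge starts at $y$ and did not meet $Y$ before. It adds equally to both sides of the claimed inequality. This proves the claim. Applying it to the two gaps next to the latest node gives (a).

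(b) We use downward induction on $\mu$. Call $x$ high if $p(x)\ge2\mu$. In each maximal run of consecutive high nodes, contract the components of the graph induced by that run. Put these components in the place of the run, in any order.

A gap next to a node that is not high carries weight below $2\mu$. An edge crossing a gap within a run also crosses one of the two ends of the run. So every gap of the contracted graph carries weight at most $4\mu$, and (a) orders it with boundaries at most $8\mu$.

For each node of the contracted graph after the first, choose an original edge $x'x$ entering it from an earlier node, and set $\mu(x)=\mu$. Order each contracted component by induction with $2\mu$, starting from its entry node $x$ or from the root. For any other node $y$ of the component, (A1) bounds the preceding boundary by $16\mu+(32\mu(y)-32\mu)$, as required. ∎

Call a vertex set *$\alpha$-dense* if each of its vertices has at least $\alpha k$ neighbours in it.

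**Lemma 3.** *There are sets $\emptyset=A_0\subset A_1\subset\dots\subset A_q=V$ and nonempty connected sets $Q_i\subseteq A_i\setminus A_{i-1}$ with the following properties.*

*(i) All $A_i$ and $Q_i$ are $\frac1{64}$-dense, and every component of $A_i$ meets $A_{i-1}\cup Q_i$.*

*(ii) Put $a_i=|A_i\setminus A_{i-1}|$ and $\theta_i=h(A_{i-1})+k$. Let $d_i$ be the graph distance to $Q_i$ from $A_{i-1}$, or from $o$ if $i=1$. Then*
$$\sum_i\big[k(d_i+1)\theta_i+a_i(\theta_i+a_i)\big]\lesssim\Lambda .$$

*Proof.* Identify the vertices with their positions $1,\dots,N$ in an optimal ordering. The edge lengths $|v-w|$ sum to $k\Lambda$. The lengths at any one vertex sum to at least $k^2/4$, so $Nk\le8\Lambda$.

**Step 1: dense cells.** Start with $X_1=V$. Given a nonempty $\frac18$-dense set $X_j$, let $\ell_j$ be the $\lceil k|X_j|/64\rceil$-th largest edge length in $G$. At least $3k|X_j|/64$ edges inside $X_j$ have length at most $\ell_j$.

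Cut the line into intervals of length $4\ell_j$. For some offset, at least $k|X_j|/32$ of these edges stay within an interval. In the graph that they form, repeatedly delete vertices of degree below $k/64$. At least $k|X_j|/64$ edges remain, and hence at least $|X_j|/32$ vertices. Call the remaining components *cells*. Let $X_{j+1}$ be the largest $\frac18$-dense subset of $X_j$ that avoids these cells, and continue until it is empty.

The cells are disjoint, connected and $\frac1{64}$-dense. For a vertex $y$ in a cell, let $x(y)$ be the leftmost position of that cell. Since $|X_{j+1}|\le\frac{31}{32}|X_j|$, for each $t\ge0$ we have
$$\sum_{j:\ell_j>t}|X_j|\le32\max_{j:\ell_j>t}|X_j|\le\frac{2048}{k}\,\#\{\text{edges longer than }t\}.$$
Integrating over $t$ gives
$$\sum_{y\text{ in a cell}}|y-x(y)|\le4\sum_j\ell_j|X_j|\lesssim\Lambda . \tag{B1}$$

Call the vertices outside the cells *followers*. A $\frac18$-dense set of followers would lie in every $X_j$, so it is empty. We can therefore list the followers so that each has fewer than $k/8$ neighbours later in the list.

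**Step 2: walks to the cells.** From a follower, step to a uniformly chosen neighbour among those that lie in cells or earlier in the list. There are more than $7k/8$ choices. Stop on reaching a cell. Write $T$ for the number of steps and $y$ for the endpoint.

Start one walk at every vertex. By induction, the expected number of walks at a given follower after $t$ steps is at most $7^{-t}$. The expected number that end at a given cell vertex with $T=t$ is at most $8\cdot7^{-t}$. Hence, for every function $g\ge0$,
$$\sum_w\mathbb E_w[(T+1)g(y)]\lesssim\sum_vg(v). \tag{B2}$$
Each edge is used by $O(1/k)$ walks on average. Together with (B1), this shows that $\sigma(w)=\mathbb E_w|w-x(y)|$ satisfies $\sum_w\sigma(w)\lesssim\Lambda$.

Define
$$\rho(v)=\frac2k\sum_{w\sim v}\big(|v-w|+2\sigma(w)\big),\qquad \mathcal N(v)=\{w\sim v:\ |v-w|+2\sigma(w)\le\rho(v)\},$$
$$R(v)=3\rho(v)+\sigma(v),\qquad g(y)=h(\{1,\dots,y\})+\#\{v:\ |v-y|\le R(v)+R(y)\}.$$
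Markov's inequality gives $|\mathcal N(v)|\ge k/2$. Regularity gives $\sum_vR(v)\lesssim\Lambda$, and so
$$\sum_yg(y)\le\Lambda+2\sum_v(4R(v)+1)\lesssim\Lambda .$$

**Step 3: assigning followers to cells.** We use the greedy clustering familiar from facility location [15]. Examine the followers in order of increasing $\rho$. Make $z$ a *centre* if $\mathcal N(z)$ is disjoint from the sets $\mathcal N$ of all earlier centres. Every follower $v$ then has a centre $z(v)$ with $\rho(z(v))\le\rho(v)$ and $\mathcal N(v)\cap\mathcal N(z(v))\ne\emptyset$.

For a centre $z$, run the walk from a uniformly chosen $w\in\mathcal N(z)$. With probability at least $1/2$ it satisfies $|w-x(y)|\le2\sigma(w)$. We can thus fix an outcome $(T_z,y_z)$ with this property and with
$$(T_z+1)g(y_z)\le\frac4k\sum_{w\in\mathcal N(z)}\mathbb E_w[(T+1)g(y)].$$
The sets $\mathcal N(z)$ are disjoint, so (B2) yields
$$k\sum_z(T_z+1)g(y_z)\lesssim\Lambda . \tag{B3}$$

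Assign each follower $v$ to the cell containing $y_{z(v)}$, and put $x(v)=x(y_{z(v)})$. Then $v$ is within graph distance $T_{z(v)}+3$ of its cell. Also $|v-z(v)|\le2\rho(v)$ and $|z(v)-x(v)|\le\rho(v)$. Consequently $|v-x(v)|\le R(v)$ for all vertices $v$.

A *cluster* is a cell together with its followers. Place the clusters on a line according to $x$. Let $y$ belong to a given cluster, and let $P$ be the union of the clusters to its left, with or without the cluster itself. Every $v\in P\triangle\{1,\dots,y\}$ satisfies $|v-y|\le R(v)+R(y)$, and so does every $v$ in the cluster. Thus both $h(P)$ and the size of the cluster are at most $g(y)$. Let $p$ be the minimum of $g$ on the cluster. In particular $p\ge k/64$.

**Step 4: ordering the clusters.** Contract each cluster to a node. Apply Lemma 2(b), with the cluster of $o$ as root and with $k/128<\mu\le k/64$. Number the clusters in the resulting order. Let cluster $i$ have cell $Q_i$, size $n_i$ and values $p_i$ and $\mu_i$, where $\mu_1=\mu$.

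Let $r_i$ be the sum of $T_z+3$ over the centres with $y_z\in Q_i$. Every vertex of cluster $i$ is within distance $r_i$ of $Q_i$. By (B3), and because $k\le64n_i$,
$$\sum_in_ip_i\lesssim\Lambda,\qquad k\sum_i(r_i+1)p_i\lesssim\Lambda . \tag{B4}$$
Let $Y_i$ be the union of the first $i$ clusters and $h_i=h(Y_i)$. Then $h_{i-1}\le32\mu_i\le32p_i$ and $h_i\le33p_i$.

Obtain $A_i$ from $Q_1\cup\dots\cup Q_i$ by repeatedly adding vertices of $Y_i$ that have at least $k/2$ neighbours in the current set. These sets increase and satisfy (i). The list of followers shows that $A_q=V$.

The set $Y_i\setminus A_i$ consists of followers. Call its size $f_i$. It contains at most $kf_i/8$ edges and sends at most $kf_i/2$ edges to $A_i$. It therefore sends at least $kf_i/4$ edges out of $Y_i$. Hence $f_i\le4h_i$ and $h(A_i)\le5h_i$.

Since $a_i=n_i+f_{i-1}-f_i$, we get $\theta_i\lesssim\mu_i$ and $\theta_i+a_i\lesssim h_{i-1}+n_i\lesssim p_i$. Summation by parts, with $f_0=f_q=0$ and $|h_i-h_{i-1}|\le n_i$, gives
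$$\sum_ia_ih_{i-1}=\sum_in_ih_{i-1}+\sum_if_i(h_i-h_{i-1})\lesssim\sum_in_ip_i .$$
Also $\sum_ia_in_i\lesssim\sum_in_ip_i$. By (B4), $\sum_ia_i(\theta_i+a_i)\lesssim\Lambda$.

**Step 5: distances.** We have $d_1\le r_1$. For $i\ge2$, Lemma 2(b) supplies an edge into cluster $i$ from a vertex $v$ of an earlier cluster whose value $p$ is at least $\mu_i$. If $v$ lies in a cell, then $d_i\le r_i+1$. Otherwise label $i$ by the pair $(z,\mu_i)$, where $z=z(v)$. There are two cases.

- If $i$ is the first index with its label, then $d_i\le r_i+T_z+4$. For a fixed $z$, the numbers $\mu_i$ that occur in this case are distinct powers of two not exceeding $g(y_z)$. They sum to at most $2g(y_z)$.
- If $j$ is the preceding index with the same label, a path through $z$ gives $d_i\le r_i+r_j+6$. Here $\mu_i=\mu_j\le p_j$, and each $j$ is used in this way at most once.

Now (B3) and (B4) give $k\sum_i(d_i+1)\mu_i\lesssim\Lambda$. Since $\theta_i\lesssim\mu_i$, this completes (ii). ∎

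## Appendix C: Construction of the incentive protocols

### C.1. Bounded degree

Lemma 2(a) gives a connected ordering that starts at $o$ and whose boundaries sum to at most $2\Lambda$. Suppose an initial segment cooperates and has $e$ outgoing edges. Give incentive $1$ to all their inner ends, or to all their outer ends. This prevents any loss. Add incentive $e$ at the corresponding end of one edge leading to the next vertex.

The outlay is at most $2e$, and the next vertex converts at rate at least $e/k$. The step costs at most $2ke$. Hence $J_R^*,J_P^*\le4k^2\Lambda$. We may therefore assume from now on that $k$ exceeds a large absolute constant.

### C.2. Winning part of a dense set

We choose absolute constants $M$ and then $B$, both large. Let $\Theta\ge k$ be a parameter that sets the size of the outlay.

We always protect one designated cooperator, the *scout*. We do so by rewarding it with $1$, or by fining each of its defecting neighbours by $1$. To move the scout to a neighbour, add $B\Theta$ to the scout's reward or to that neighbour's fine until the neighbour cooperates. A move takes mean time at most $k/(B\Theta)$, at outlay $O(\Theta)$.

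**Lemma 4.** *Let $K$ be a connected $\frac1{128}$-dense set containing the scout, and let $\Theta\ge\max\{k,|K|\}$. At outlay $O(\Theta)$, one can produce a $\frac1{512}$-dense set of at least $|K|/512$ cooperators in $K$. The mean time is $O(|K|/\Theta)$ with rewards alone, and $O(|K|\ln k/\Theta)$ with fines alone.*

*Proof.* Measure time in units of $|K|/\Theta\le1$. Each cooperator is then lost at rate at most $1$. We may thus assume that losses occur only at the rings of independent rate-one Poisson clocks at the vertices. We describe an attempt that succeeds with probability at least $1/2$, and repeat it until it succeeds.

*Planting.* Form $X\subseteq K$ by including each vertex independently with probability $M/k$. Take a maximal family of vertices with disjoint neighbourhoods in $K$. It has at most $128|K|/k$ members, and every vertex of $K$ is within distance $2$ of it. Linking members at distance at most $5$ gives a connected graph. So there is a walk in $K$ from the scout through all of $X$, of length at most $2+1280|K|/k+4|X|$.

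Move the scout along this walk for one time unit. The mean time needed for the whole walk is $O(M/B)$. For large $B$ it is therefore completed with probability at least $3/4$. Abandon the attempt if it is not completed, or if $|X|>8M|K|/k$. The probability of abandonment is at most $3/8$.

Let $X'$ consist of the vertices of $X$ whose clocks did not ring during this time unit. It contains each vertex independently with probability at least $M/(3k)$. If the attempt is not abandoned, all of $X'$ now cooperates.

*Growth by rewards.* Reward each cooperator in $X$ with $1+Bk\Theta/|K|$ for one time unit. The outlay is $O(\Theta)$. A vertex with a neighbour in $X'$ converts at rate at least $B$ and reverts at rate at most $1$. It ends as a defector with probability at most $1/B+e^{-B}$. The probability that a given vertex has no neighbour in $X'$ is at most $e^{-M/384}$.

*Growth by fines.* Alternatively, fine each defector in $K$ by $1+B\Theta/|K|$ for $\ln k$ time units. The outlay is again $O(\Theta)$. The cooperators dominate the contact process $\xi$ on $G[K]$ that starts from $X'$, with birth rate $B/k$ per edge and death rate $1$. We use the self-duality of the contact process [16]: for every fixed set $Y$,
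$$\mathbb P(v\in\xi_t^Y)=\mathbb P(\xi_t^{\{v\}}\cap Y\ne\emptyset).$$

Put $m=\lfloor k/256\rfloor$ and $b=B/256$. The size of $\xi^{\{v\}}$ dominates the chain on $\{0,\dots,m\}$ that starts at $1$ and moves from $s$ upward at rate $bs$ (for $s<m$) and downward at rate $s$. This chain reaches $m$ before $0$ with probability at least $1-1/b$. The mean time to reach either is at most
$$\sum_{s=1}^{m-1}\frac1{(b-1)s}\le\frac{\ln k}{b-1}.$$
It leaves $m$ at rate $m$, and each excursion falls below $m/2$ with probability at most $b^{1-m/2}$. Averaging over $X'$, we obtain
$$\mathbb P\big(v\notin\xi_{\ln k}^{X'}\big)\le\frac2{b-1}+m\,b^{1-m/2}\ln k+e^{-Mm/(6k)} .$$

*Conclusion.* Take $M$, $B$ and $k$ large. With either instrument, the probability that the attempt is not abandoned and a given vertex ends as a defector is at most $2^{-13}$. By Markov's inequality, with probability at least $1/2$ the attempt ends with at most $|K|/1024$ defectors in $K$.

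The set $K$ contains at least $k|K|/256$ edges. Delete the defectors, and then repeatedly delete vertices of degree below $k/512$. At least $k|K|/1024$ edges remain, and hence at least $|K|/512$ vertices. ∎

### C.3. Combined incentives and punishment alone

We follow Lemma 3 and maintain a growing $\frac1{512}$-dense set $A$, initially empty. Vertices join $A$ while they cooperate. A member of $A$ that currently defects is a *hole*. We will keep the number $m$ of holes at most $m^*=\lfloor k/1024\rfloor$. Every vertex of $A$ then has at least $k/1024$ cooperating neighbours.

Stage $i$ takes $A$ from $A_{i-1}$ to $A_i$ in two phases.

1.  **Travel, with $\Theta=\theta_i$.** Use $o$ as the scout if $i=1$. Otherwise use a cooperating neighbour of a vertex of $A_{i-1}$ nearest to $Q_i$. Move the scout into $Q_i$. This takes mean time $O(k(d_i+1)/\Theta)$.

2.  **Filling, with $\Theta=\theta_i+a_i$.** Apply Lemma 4 to $Q_i$ and add the resulting set to $A$. Then repeat the following until $A=A_i$.
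    - If some $v\in A_i\setminus A$ has at least $k/128$ neighbours in $A$, fine it by $1+\Theta$ until it cooperates, and add it to $A$. This takes mean time at most $256/\Theta$.
    - Otherwise, every component $K$ of $A_i\setminus A$ is $\frac1{128}$-dense. It is adjacent to $A$, by Lemma 3(i) and because $A$ meets the connected set $Q_i$. Bring a scout into one such $K$ in at most two moves, apply Lemma 4, and add the resulting set to $A$.

The sizes of the sets treated by Lemma 4 in stage $i$ sum to at most $512a_i$. Filling therefore takes mean time $O(La_i/\Theta)$. Here $L=1$ if Lemma 4 uses rewards, and $L=\ln k$ if it uses fines.

Holes are repaired in parallel with this work, in the spirit of [8]. By (1), the additional incentives do not spoil any rate bound used above. In both phases $h(A)\le\Theta$ and $k\le\Theta$, so new holes appear at rate at most $h(A)+m\le2\Theta$. We use three rules.

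- Whenever $m\ge1$, fine one hole by $1+4096\Theta$. It converts at rate at least $4\Theta$.
- When $m=m^*$, also fine every defector adjacent to $A$ by $1$. This prevents further holes, at an extra outlay of at most $2k\Theta$.
- When the work of a phase is finished, wait until $m=0$.

The function $\Phi=(3/2)^m$ has drift at most $-\Theta\Phi/3$ when $m\ge1$, and at most $\Theta$ when $m=0$. Each phase begins and ends with $\Phi=1$. If $T$ is the duration of its work, optional stopping gives
$$\mathbb E\int\Phi\,\mathbf 1\{m\ge1\}\,dt\le3\,\mathbb E\int\mathbf 1\{m=0\}\,dt\le3\,\mathbb ET .$$
The phase thus has mean length at most $4\,\mathbb ET$. The mean time spent at $m=m^*$ is at most $3(2/3)^{m^*}\mathbb ET$. Since $k^2(2/3)^{m^*}$ is bounded, the phase costs $O(\Theta^2\,\mathbb ET)$.

The protocol is admissible, and Lemma 3(ii) gives
$$J\lesssim\sum_i\big[k(d_i+1)\theta_i+La_i(\theta_i+a_i)\big]\lesssim L\Lambda .$$
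Hence $J^*\lesssim\Lambda$ and $J_P^*\lesssim\Lambda\ln k$.

### C.4. Reward alone

Use the same stages with $\Theta$ replaced by $\Theta'=k\Theta$. Use rewards to move the scout and in Lemma 4. Instead of repairing holes, reward with $1$ every cooperator at either end of an edge leaving $A$. This has outlay at most $2\Theta'$. No cooperator in $A$ or adjacent to $A$ is then ever lost.

It remains to add single vertices without fines. Whenever vertices join $A$, first reward each of them in turn with $1+\Theta'$ for a time $128\ln k/\Theta'$. Suppose a vertex $v$ with at least $k/128$ neighbours in $A$ still defects when its turn comes. It has then defected throughout these periods, and has accumulated a conversion intensity of at least $\ln k$. This has probability at most $1/k$. In that case, reward one of its neighbours in $A$ with $1+\Theta'$ until $v$ converts, which takes mean time at most $k/\Theta'$.

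Filling now takes mean time $O(a_i\ln k/\Theta')$ at outlay $O(\Theta')$. Summing as before gives $J_R^*\lesssim\Lambda\,k\ln k$. Together with Appendix A, this proves Theorems 1 and 2.

## Appendix D: Sharpness of the bounds

### D.1. The complete graph

Suppose there are $s$ cooperators and only fines are used. The rate of gains minus the rate of losses is $(U-N+s)s/k$. Put $\alpha_s=2k(N-s)/s$ for $s\ge1$, and $\alpha_0=\alpha_1$. Since $\alpha_{s-1}\ge\alpha_s$, the function $\sum_{j=s}^{N-1}\alpha_j$ decreases at mean rate at most
$$2(N-s)(U-N+s)\le U^2/2 .$$
Equality holds when every defector is fined $2$. Hence $J_P^*=\sum_{s=1}^{N-1}\alpha_s=2N(N-1)(H_N-1)$. As $\Lambda=N(N+1)/6$, Theorem 1 gives Theorem 3(a).

### D.2. A network of communities

There is an absolute $\beta\in(0,1]$ such that, for arbitrarily large $q$, some simple $4$-regular graph on $q$ nodes has at least $\beta\min\{|Y|,q-|Y|\}$ edges leaving every node set $Y$ [17]. Take such a graph with $q\ge k^2$.

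Replace each node by a *community*, which is a copy of $K_{k+1}$ with two disjoint edges removed. Attach the four original edges at the node, now called *bridges*, to the four deficient vertices. The result is connected and $k$-regular. Listing the communities one after another shows that
$$\Lambda\lesssim qk^2+q^2\lesssim q^2 .$$

Fix an admissible reward protocol with finite cost $J$. Let $y_Q$ be the number of defectors in community $Q$, and put
$$\Psi=k\sum_QH_{y_Q},\qquad\Psi_*=qkH_{k+1}.$$

A conversion in $Q$ lowers $\Psi$ by $k/y_Q$. A cooperator $i$ therefore lowers $\Psi$ at mean rate at most $(u_i-1)_+$ within its community, and at most as much again across a bridge. The total downward rate is at most $\min\{2U,U^2/2\}$. Now $\Psi$ ends at $0$, so its total rise does not exceed its total fall. Its jumps have size at most $k$. It follows that
$$\mathbb E\sum_{\text{jumps}}(\Delta\Psi)^2\le2kJ . \tag{D1}$$

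Call a community *exposed* if it contains both strategies, or if it is fully cooperative and has a defector across a bridge. In the first case it has at least $\max\{1,y_Q-2\}\ge y_Q/3$ internal edges between the two strategies. A loss raises $\Psi$ by $k/(y_Q+1)$. So every exposed community whose total reward is at most $1/2$ raises $\Psi$ at mean rate at least $1/12$. At most $2U$ communities receive more than that.

Suppose $\Psi_*/3\le\Psi\le2\Psi_*/3$. At least $q/3$ communities contain a defector, and at least $q/3$ contain a cooperator. Either $q/6$ or more contain both, or the number of fully cooperative communities lies between $q/6$ and $2q/3$. In the second case at least $\beta q/6$ bridges leave these communities, and each has an exposed end. In both cases at least $\beta q/24$ communities are exposed. In this range, $\Psi$ thus decreases at net mean rate at most
$$3U-\beta q/288\lesssim U^2/q . \tag{D2}$$

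Let $\phi'(z)=(\Psi_*/6-|z-\Psi_*/2|)_+$. Between times $0$ and $\tau$, the value $\phi(\Psi)$ falls by $\Psi_*^2/36$. The derivative $\phi'$ is $1$-Lipschitz and vanishes outside the above range. Taylor's formula, (D1) and (D2) give
$$\Psi_*^2\lesssim\Psi_*J/q+kJ\lesssim\Psi_*J/q .$$
Therefore $J\gtrsim q\Psi_*\gtrsim q^2k\ln k\gtrsim\Lambda\,k\ln k$. With Theorems 1 and 2, this proves Theorem 3(b).

### D.3. The star

A reward of $2$ protects the hub and converts each leaf at rate $1$. Its cost is $2H_{N-1}$. With fines alone, the total conversion rate is at most $\sum_j(u_j-1)_+\le U^2/4$. At least $N-1$ conversions are needed, so $J\ge2(N-1)$. This proves Theorem 3(c).

### D.4. Untargeted incentives

Let $u$ be the sum of the common reward and the common fine, and let $m=\min\{|S|,N-|S|\}$. On a regular network the conversion rate is $(u-1)_+h(S)\le(u-1)_+m$, while $U\ge um$. Hence $U^2/2$ is at least $2m$ times the conversion rate. Each size $s=1,\dots,N-1$ must be left upward at least once, so
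$$J\ge2\sum_{s=1}^{N-1}\min\{s,N-s\}=2\lfloor N^2/4\rfloor .$$
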